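# How many equations close the loop equations of Gaussian Beta Ensembles at coinciding points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marchal studied the correlation functions $W_n^{(g)}$ of the Gaussian $\beta$ ensembles through three recursions in one variable, and asked how to go further. We show that his method extends to every coefficient, and we determine its exact cost. Let $w_{n,2r}(x)$ be the generating series in $g$ of the coefficients of $\hbar^{g-2r}$ in $W_n^{(g)}(x,\dots,x)$, where $\hbar=\sqrt{\beta/2}-\sqrt{2/\beta}$. For non-integer coupling $T$, these series are algebraically independent over $\mathbb C(x)$, and the least order of an algebraic differential equation in $x$ for $w_{n,2r}$ is $(r+1)(2n+r)/2$. We also treat the full resolvent at fixed $\beta>0$, with $N$ an indeterminate. Its least order is $p+q$ if $\beta/2=p/q$ in lowest terms, and is infinite if $\beta$ is irrational.

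## 1. Notation and loop equations

### 1.1 Introduction to the problem

The Gaussian Beta Ensemble is the probability measure on $\mathbb R^N$ with density proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|^{2\kappa}\,e^{-\frac a2\sum_i\lambda_i^2},\qquad \kappa=\frac\beta2,\quad a=\frac{N\kappa}{T}.\tag{1.1}$$

Witte and Forrester [WF] conjectured the form of the coefficients of the large $N$ expansion of its resolvent. Marchal [M] extended the conjecture to all correlation functions at coinciding points. For $\beta\ne2$ he treated three families of coefficients, called $w_{1,0}^{(g)}$, $w_{2,0}^{(g)}$ and $w_{1,2}^{(g)}$, which obey three recursions in the single variable $x$. The next equation contains a second partial derivative that the diagonal does not obviously determine. His last section leaves open how to continue.

We ask whether such a one-variable scheme always exists, and how small it can be. Both questions have exact answers, stated in Section 3. The scheme exists for every coefficient, but no unknown can ever be eliminated, and its size grows quadratically with the depth in $\hbar$.

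The earlier results known to us are upper bounds. Summed over $g$, the first of Marchal's recursions is the Riccati equation of the high temperature regime [ABG]. Forrester and Mazzuca [FM] derived the analogues of all three in that regime. At fixed $\beta$, the resolvent satisfies linear equations of order 3 for $\beta=2$ and of order 5 for $\beta=1,4$ [WF]. Rahman and Forrester [RF] obtain order $\beta+1$ for even $\beta$ and for the dual values $4/\beta$. For $\beta=2$, nonlinear equations of order 2 come from Painlevé theory (see [RF, Remark 2.3] for the density). The refined topological recursion computes each $W_n^{(g)}$ [CDO], but it works with several variables.

Our lower bounds use differential Galois theory [PS]. The upper bound at rational $\beta$ uses the fact that only partitions inside a $p\times q$ rectangle contribute to certain Jack expansions. This idea comes from the Calogero–Sutherland model [Ha]. Related linear systems for ratios of characteristic polynomials appear in [DL, BH].

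### 1.2 Loop equations and large $N$ expansion

Let $W_n(x_1,\dots,x_n)$ be the joint cumulant of the sums $\sum_i(x_j-\lambda_i)^{-1}$, regarded as a formal series in the $1/x_j$. With $\hbar=\sqrt\kappa-1/\sqrt\kappa$, we write as in [WF, M]

$$W_n=\sum_{g\ge0}\Big(\frac NT\Big)^{2-n-g}\sqrt\kappa^{\,2-2n-g}\,W_n^{(g)},\qquad W_n^{(g)}=\sum_{0\le 2r\le g}\hbar^{g-2r}\,W_{n,2r}^{(g)}.\tag{1.2}$$

For a symmetric function $\varphi$ of $n-1$ variables, put

$$(\mathcal B_l\varphi)(x_1,\dots,x_n)=\sum_{i\ne l}\partial_i\,\frac{\varphi(x_{\hat\imath})-\varphi(x_{\hat l})}{x_l-x_i},$$

where $x_{\hat\imath}$ is the list with $x_i$ omitted. With $I=\{x_2,\dots,x_n\}$, the loop equations are

$$\begin{aligned}x_1W_n^{(g)}={}&\hbar\,\partial_1W_n^{(g-1)}+W_{n+1}^{(g-2)}(x_1,x_1,I)+\mathcal B_1W_{n-1}^{(g)}+T\delta_{n,1}\delta_{g,0}\\&+\sum_{J\subseteq I}\sum_{h=0}^gW^{(h)}_{|J|+1}(x_1,J)\,W^{(g-h)}_{n-|J|}(x_1,I\setminus J).\end{aligned}\tag{1.3}$$

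Terms with indices out of range are zero. The $W^{(g)}_{n,2r}$ are symmetric and their coefficients are polynomials in $T$. They are homogeneous of degree $4-3n-2g$ when $T$ has degree 2. Hence each monomial in the $1/x_j$ occurs for finitely many $g$, and (1.2) is exact coefficient by coefficient.

### 1.3 Summing over $g$

Marchal's coefficients are $w^{(g)}_{n,2r}(x)=W^{(g)}_{n,2r}(x,\dots,x)$. We set

$$U_{n,r}=\sum_{g\ge2r}(-1)^gW^{(g)}_{n,2r},\qquad w_{n,2r}(x)=U_{n,r}(x,\dots,x).$$

Taking the coefficient of $\hbar^{g-2r}$ in (1.3) and summing gives

$$\begin{aligned}(x_1+\partial_1)U_{n,r}={}&U_{n+1,r-1}(x_1,x_1,I)+\mathcal B_1U_{n-1,r}+T\delta_{n,1}\delta_{r,0}\\&+\sum_{J\subseteq I}\sum_{s=0}^rU_{|J|+1,s}(x_1,J)\,U_{n-|J|,r-s}(x_1,I\setminus J).\end{aligned}\tag{1.4}$$

These series describe the high temperature regime. Indeed, take $0<\kappa<1$, $b=\kappa/(1-\kappa)$ and $T=bN$, so that $a=1-\kappa$. Then $\hbar^{-2}=b+b^2$, and (1.2) becomes

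$$b\,W_1=\sum_{r\ge0}(b+b^2)^r\,w_{1,2r}.\tag{1.5}$$

**Definition 1.1.** The *order* $\operatorname{ord}f$ of a series $f$ over a field $\mathbb K$ of rational functions is the least $d$ such that $f,f',\dots,f^{(d)}$ are algebraically dependent over $\mathbb K$. It is infinite if there is no such $d$.

The order equals the transcendence degree of $\mathbb K(f,f',\dots)$ over $\mathbb K$. So any system $z'=F(x,z)$, with $F$ rational, that has $f$ among its unknowns has at least $\operatorname{ord}f$ unknowns, whatever the other unknowns are.

## 2. Closing the loop equations at coinciding points

### 2.1 The partial derivatives

Let

$$\Omega(n,r)=\{(m,s):\ m\ge1,\ 0\le s\le r,\ m+s\le n+r\}.$$

This set has $(r+1)(2n+r)/2$ elements. We order it first by $s$ and then by $m$. Give $x$ weight 1, $w_{m,2s}$ weight $m$, and $T$ weight 0.

**Lemma 2.1.** *For $(m,s)\in\Omega(n,r)$ and any multi-index $\alpha$, the series $(\partial^\alpha U_{m,s})(x,\dots,x)$ is a polynomial in $x$, $T$ and the $w_{m',2s'}$ with $(m',s')\in\Omega(n,r)$. The polynomial can be chosen of weight at most $m+|\alpha|$, with every monomial of that weight containing some $w_{m',2s'}$.*

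*Proof.* Put $x_i=x+t_i$ in (1.4) and expand in $t$. The equation expresses $\partial_1U_{m,s}$ through $U_{m,s}$ itself, undifferentiated, and through earlier elements of $\Omega(n,r)$. It therefore gives each Taylor coefficient of $U_{m,s}$ with $\alpha_1\ge1$ in terms of coefficients of lower order and coefficients of earlier elements. By symmetry this covers all $\alpha\neq0$.

We conclude by induction on $(m,s)$, and then on $|\alpha|$. The claims on weights follow in the same induction, because $\mathcal B_1$ lowers the degree in $t$ by two and the source term $T$ has weight $0<2$. ∎

Since $w_{m,2s}'=m\,(\partial_1U_{m,s})(x,\dots,x)$, the series indexed by $\Omega(n,r)$ satisfy a closed polynomial system of first order. Thus

$$\operatorname{ord}w_{n,2r}\le (r+1)(2n+r)/2.\tag{2.1}$$

Appendix A shows the first case that [M] could not close.

### 2.2 A linear hierarchy

Let $P(x)=\prod_i(x-\lambda_i)$ and $\xi_i=1/(x-\lambda_i)$. Let $e_k$ be the $k$-th elementary symmetric polynomial in the $\xi_i$. The following is a Gaussian form of Forrester's recurrence for Selberg correlation integrals [F].

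**Lemma 2.2.** *The averages $u_k=\langle P(x)^\nu e_k\rangle$, with $u_{-1}=0$, satisfy*

$$u_k'=(k+1)(\nu+k\kappa)\,u_{k+1}-akx\,u_k+a(N-k+1)\,u_{k-1}.\tag{2.2}$$

*Proof.* Let $m_k=\sum_i\xi_i^2\,\partial e_k/\partial\xi_i=e_1e_k-(k+1)e_{k+1}$. Then

$$u_k'=\big\langle P^\nu\big((\nu-1)m_k+\nu(k+1)e_{k+1}\big)\big\rangle.$$

Integrate by parts along the vector field $\sum_i\xi_i(\partial e_k/\partial\xi_i)\,\partial_{\lambda_i}$. Using $\lambda_i\xi_i=x\xi_i-1$ and $\xi_i-\xi_j=(\lambda_i-\lambda_j)\xi_i\xi_j$, we get

$$\big\langle P^\nu\big((1-\nu)m_k+\kappa k(k+1)e_{k+1}-akx\,e_k+a(N-k+1)e_{k-1}\big)\big\rangle=0.$$

Adding the two identities gives (2.2). ∎

The computation is valid for formal series in $1/x$, and for the actual integrals when $\nu=0$ and $x\notin\mathbb R$. For real $x$ and $\operatorname{Re}\nu>2$, it is also valid with $|P|^\nu$ in place of $P^\nu$, on any chamber cut out by the walls $\lambda_i=\lambda_j$ and $\lambda_i=x$. In that case the integrand vanishes on the walls.

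## 3. Main theorems

**Theorem 3.1.** *Let $T\in\mathbb C\setminus\mathbb Z$. The series $w_{n,2r}(x)$, for $n\ge1$ and $r\ge0$, are algebraically independent over $\mathbb C(x)$.*

**Theorem 3.2.** *Let $T\in\mathbb C\setminus\mathbb Z$. For all $n\ge1$ and $r\ge0$, the order over $\mathbb C(x)$ is*

$$\operatorname{ord}w_{n,2r}=\frac{(r+1)(2n+r)}2.$$

So Marchal's three recursions for $w_{1,2}$ are optimal. The next coefficients of the resolvent need exactly $6,10,15,\dots$ equations.

**Remark 3.1.** The weight $(-1)^g$ is only a normalization. By homogeneity, $\sum_g\epsilon^gw^{(g)}_{n,2r}$ is a rescaling of $w_{n,2r}$ at coupling $-T/\epsilon$. A nonzero polynomial relation stays nonzero for some values with $T/\epsilon\notin\mathbb Z$. Hence the lower bounds also hold over $\mathbb C(x,T,\epsilon)$. They therefore apply to all recursions in $g$ made of sums, convolutions, shifts and $x$-derivatives, with coefficients algebraic in $x,T$ and independent of $g$.

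One may instead fix $\beta$ and try to reach all powers of $\hbar$ at once. Since $T$ only rescales $x$, we take $a=1$. Then $W_1\in\mathbb C[N][[1/x]]$.

**Theorem 3.3.** *Let $\kappa>0$, and let $N$ be an indeterminate. Over $\mathbb C(N,x)$,*

$$\operatorname{ord}W_1=\begin{cases}p+q&\text{if }\kappa=p/q\text{ with }p,q\text{ coprime positive integers},\\ \infty&\text{if }\kappa\text{ is irrational}.\end{cases}$$

For $\beta=1,4$ the exact order is 3, and for $\beta=2/3,\,6$ it is 4. The linear equations of [WF, RF] have orders 5 and 7. For $\beta=3$ the exact order is 5.

## 4. Proof of Theorem 3.1

### 4.1 A change of unknowns

Take the parameters of (1.5) and $\nu=0$. Put $v_k=k!\,b^ku_k$, and define $f_k$ by

$$K(x,t)=\log\sum_{k\ge0}v_k\frac{t^k}{k!}=\sum_{k\ge1}f_k\frac{t^k}{k!}.$$

Equation (2.2) becomes

$$(1+b)\,v_k'=k\big(v_{k+1}-xv_k+(T-b(k-1))v_{k-1}\big).\tag{4.1}$$

Equivalently, $(1+b)K_x=t(K_{tt}+K_t^2-xK_t+T)-bt^2K_t$, or

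$$\frac{1+b}{k}f_k'=f_{k+1}-xf_k+\sum_{i=0}^{k-1}\binom{k-1}{i}f_{i+1}f_{k-i}-b(k-1)f_{k-1}+T\delta_{k,1}.\tag{4.2}$$

Solving for $xf_k$, and using induction on the power of $1/x$, shows that (4.2) has a unique solution with all $f_k\in x^{-1}\mathbb C[T,b][[1/x]]$. The same induction shows that $b^{k-1}$ divides $f_k$. The pairs $(T,b)=(bN,b)$ are Zariski dense, so $f_1$ equals the right side of (1.5) identically in $T$ and $b$.

Write $f_k=\sum_{j\ge k-1}b^jf_{k,j}$. Equation (4.2) expresses $f_{k+1}$ through $f_1,\dots,f_k$. Hence $f_{k,j}$ is a polynomial in $x$, the series $w_{1,0},\dots,w_{1,2j}$, and their derivatives.

Fix $r\ge1$ and $T\notin\mathbb Z$. Let $z$ be the list of the $f_{k,j}$ with $1\le k\le j+1\le r+1$. It has $D=\binom{r+2}2$ entries. By Lemma 2.1, they lie in the ring generated over $\mathbb C[x]$ by the $D$ series indexed by $\Omega(1,r)$. The sets $\Omega(1,r)$ exhaust all pairs, so it suffices to prove that the entries of $z$ are algebraically independent over $\mathbb C(x)$.

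Modulo $b^{r+1}$, equation (4.2) is a closed polynomial system $z'=F(x,z)$.

### 4.2 The Galois group

Introduce a variable $v$, and write $\partial=\partial_v$ in this section. Equation (4.1) says that the functional $\mu_x:v^k\mapsto v_k(x)$ satisfies

$$\partial_x\mu_x=\mu_x\circ\mathcal L(x),\qquad \mathcal L(x)=\frac{(v^2-xv+T)\,\partial-b\,v\,\partial^2}{1+b}.\tag{4.3}$$

Let $\mathcal D_m$ be the span of the products of at least one and at most $m$ of the operators $\partial$, $v\partial$, $v^2\partial$. Then $\mathcal D_1=\mathfrak{sl}_2$ and $[\mathcal D_l,\mathcal D_m]\subset\mathcal D_{l+m-1}$. Modulo $b^{r+1}$, the operator $\mathcal L(x)$ lies in the finite-dimensional Lie algebra

$$\mathfrak g=\mathfrak{sl}_2\oplus\mathfrak n,\qquad \mathfrak n=\bigoplus_{j=1}^rb^j\,\mathcal D_{j+1}.$$

This is the Lie algebra of the linear algebraic group $\mathcal G=PGL_2\ltimes\exp\mathfrak n$. The group acts on functions of $v$ with values in $\mathbb C[b]/(b^{r+1})$, with $PGL_2$ acting by Möbius substitutions.

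Fix $x_0\in\mathbb C$. Let $Y:\mathbb C\to\mathcal G$ be the entire solution of $Y'=Y\mathcal L$ with $Y(x_0)=1$. We use the following standard facts [PS, Chapter 1]:

- The differential automorphisms of $\mathbb C(x)(Y)$ over $\mathbb C(x)$ form an algebraic subgroup $H\subset\mathcal G$, acting by $Y\mapsto hY$.
- The fixed field of $H$ is $\mathbb C(x)$.
- $H$ is connected if every element of $\mathbb C(x)(Y)$ that is algebraic over $\mathbb C(x)$ is rational.

The last condition holds here, since all elements are meromorphic on $\mathbb C$.

Let $\mathfrak h$ be the Lie algebra of $H$. Let $\mathfrak h_j$ be the set of $A\in\mathcal D_{j+1}$ such that $\mathfrak h$ contains an element $b^jA+O(b^{j+1})$. Then $[\mathfrak h_i,\mathfrak h_j]\subset\mathfrak h_{i+j}$ for $i+j\le r$.

**Lemma 4.1.** *We have $\mathfrak h_0=\mathfrak{sl}_2$, and $\partial^{j+1}\in\mathfrak h_j$ for $0\le j\le r$.*

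*Proof. Step 1.* Suppose $\mathfrak h_0\ne\mathfrak{sl}_2$. The image of $H$ in $PGL_2$ is then connected and solvable, so it fixes a point of $\mathbb P^1$. The solution of $w'=w^2-xw+T$ starting from that point is Galois invariant, hence rational.

Its finite poles are simple, with residue $-1$. At infinity it equals $T/x+O(x^{-2})$ or $x+(1-T)/x+O(x^{-2})$. Summing residues gives $T\in\mathbb Z$, a contradiction.

*Step 2.* Let $\sigma(A)$ be the coefficient of $\partial^2$ in $A\in\mathcal D_2$. It lies in the space $\mathcal P$ of polynomials of degree at most 4. The map $\sigma$ is equivariant for the irreducible action $(\zeta\partial)\cdot Q=\zeta Q_v-2\zeta_vQ$ of $\mathfrak{sl}_2$ on $\mathcal P$. We claim that $\sigma(\mathfrak h_1)\neq0$.

The group $\mathcal G$ acts on $\mathbb C\oplus\mathcal P$, with $A_0+bA_1+\cdots\in\mathfrak g$ acting by

$$(c,Q)\mapsto(0,\ A_0\cdot Q+c\,\sigma(A_1)).$$

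If $\sigma(\mathfrak h_1)=0$, the image of $\mathfrak h$ in this representation is isomorphic to $\mathfrak{sl}_2$. By complete reducibility, $H$ fixes a vector $e$ with $c=1$. Then $Y^{-1}e=(1,Q)$ is Galois invariant and entire. So $Q=\sum_{i=0}^4Q_i(x)v^i$ has polynomial coefficients, and

$$Q_x+(v^2-xv+T)Q_v-2(2v-x)Q=v.$$

Comparing powers of $v$ gives

$$Q_3=Q_4'-2xQ_4,\qquad 2Q_2=Q_3'-xQ_3+4TQ_4,\qquad 3Q_1=Q_2'+3TQ_3,$$

$$4Q_0=Q_1'+xQ_1+2TQ_2-1,\qquad Q_0'+2xQ_0+TQ_1=0.$$

If $Q_4=0$, then $Q_3=Q_2=Q_1=0$ and $Q_0=-1/4$, and the last equation fails. Otherwise let $Q_4=\gamma x^d+\cdots$ with $\gamma\ne0$. Then

$$Q_3=-2\gamma x^{d+1}+\cdots,\qquad Q_2=\gamma x^{d+2}+\cdots,$$

$$Q_1=\gamma\big(\tfrac{d+2}3-2T\big)x^{d+1}+\cdots,\qquad Q_0=\gamma\tfrac{d+2}{12}x^{d+2}+\cdots.$$

The last equation now fails in degree $d+3$. This proves the claim.

*Step 3.* By irreducibility, $\mathfrak h_1$ contains an operator with $\sigma=1$. Its component of weight $-2$ under $\operatorname{ad}(v\partial)$ is $\partial^2$, so $\partial^2\in\mathfrak h_1$. Hence $\mathfrak h_1$ contains $[\partial^2,v^2\partial]=4v\partial^2+2\partial$. Since $[\partial^j,4v\partial^2+2\partial]=4j\,\partial^{j+1}$, induction on $j$ finishes the proof. ∎

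### 4.3 End of the proof

Suppose the ideal $\mathcal I\subset\mathbb C[x,Z_1,\dots,Z_D]$ of relations satisfied by $z$ is nonzero. It is proper, so it has a zero $(x_0,z_0)$. We use this $x_0$ in Section 4.2.

The ideal is stable under $\partial_x+F\cdot\partial_Z$. It therefore vanishes along the local holomorphic solution $\tilde z(x)$ with $\tilde z(x_0)=z_0$. Choose a nonzero $R\in\mathcal I$. After dividing by a power of $x-x_0$, we may assume $R(x_0,\cdot)\not\equiv0$.

The solution $\tilde z$ defines a series $\tilde K$ modulo $b^{r+1}$, and a functional by $\mu_x(e^{tv})=e^{\tilde K(x,t)}$. This functional is a finite combination of derivatives at the point $\tilde f_{1,0}(x)$, and modulo $b$ it is evaluation at that point. So it extends to holomorphic germs, and (4.3) still holds. It follows that $\mu_x\circ Y(x)^{-1}$ is constant, that is, $\mu_x=\mu_{x_0}\circ Y(x)$ near $x_0$.

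For $h\in\mathcal G$, let $Z(h)$ list the coefficients of $b^jt^k/k!$, with $1\le k\le j+1\le r+1$, in $\log\mu_{x_0}(h\,e^{tv})$. The map $Z$ is rational and regular at $h=1$, and $\tilde z(x)=Z(Y(x))$. Apply $h\in H$ to the identity $R(x,Z(Y(x)))=0$ and set $x=x_0$. We obtain

$$R(x_0,Z(h))=0\quad\text{for all }h\in H\text{ near }1.\tag{4.4}$$

Put $c=\tilde f_{1,0}(x_0)$ and $E=(v-c)^2\partial$. For $0\le i\le j\le r$, Lemma 4.1 gives $A=(-\operatorname{ad}E)^i\partial^{j+1}\in\mathfrak h_j$. Terms with $E$ on the left vanish at $v=c$. Therefore

$$(A\varphi)(c)=(\partial^{j+1}E^i\varphi)(c),$$

which is a nonzero multiple of $\varphi^{(j+1-i)}(c)$.

So the derivative of $\log\mu_{x_0}(h\,e^{tv})$ along a corresponding element of $\mathfrak h$ is a nonzero multiple of $b^jt^{j+1-i}$, up to $O(b^{j+1})$. These $D$ derivatives form an invertible triangular system. Hence $Z|_H$ is a submersion at 1, and (4.4) forces $R(x_0,\cdot)\equiv0$. This contradiction proves Theorem 3.1. ∎

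## 5. Proof of Theorem 3.2

Put $\Omega=\Omega(n,r)$. By (2.1), we must show that the first $|\Omega|$ terms of the sequence $w_{n,2r},w_{n,2r}',\dots$ are algebraically independent.

### 5.1 Reduction to linear algebra

By Theorem 3.1, we may treat the $X_{m,s}=w_{m,2s}$ as indeterminates. The polynomials of Lemma 2.1 are then unique. They satisfy the symmetry relations and the Taylor expansion of (1.4) identically.

In the polynomial for $\partial^\alpha U_{m,s}$, keep the terms of weight $m+|\alpha|$ that are linear in $X$, and set $x=1$. Call the resulting linear form $\psi_{m,s,\alpha}(X)$. For each $X\in\mathbb C^\Omega$, the series $\psi_{m,s}(t)=\sum_\alpha\psi_{m,s,\alpha}(X)\,t^\alpha/\alpha!$ are symmetric, and $\psi_{m,s}(0)=X_{m,s}$. The products in (1.4) do not contribute to these terms, so

$$(1+\partial_1)\psi_{m,s}=\psi_{m+1,s-1}(t_1,t_1,t_2,\dots,t_m)+\mathcal B_1\psi_{m-1,s}.\tag{5.1}$$

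By the induction of Lemma 2.1, a symmetric solution of (5.1) is determined by its values at 0. So the space $\mathcal S$ of such solutions is identified with $\mathbb C^\Omega$. Equation (5.1) is translation invariant, so $M=\sum_i\partial_i$ acts on $\mathcal S$.

The derivative $d^jw_{n,2r}/dx^j$ is a polynomial $G_j(x,X)$ of weight at most $n+j$. Its linear form is $\ell_j(\psi)=(M^j\psi)_{n,r}(0)$. At $X=0$, the entry $\partial G_j/\partial X_{m,s}$ has degree at most $n+j-m$ in $x$, and its coefficient in that degree is the corresponding entry of $\ell_j$.

Suppose that $\ell_0,\dots,\ell_{|\Omega|-1}$ are linearly independent. Then the Jacobian of $G_0,\dots,G_{|\Omega|-1}$ with respect to $X$ is nonzero, and the theorem follows. If they are dependent, then by Cayley–Hamilton their common kernel is nonzero and $M$-invariant. It then contains an eigenvector of $M$. So it remains to prove the following lemma.

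### 5.2 The eigenvectors

**Lemma 5.1.** *Every eigenvector $\psi\in\mathcal S$ of $M$ has $\psi_{n,r}(0)\ne0$.*

*Proof.* Let $(k,s_0)$ be the first element of $\Omega$ with $\psi_{k,s_0}\ne0$. By (5.1) and symmetry, we may normalize $\psi_{k,s_0}=e^{-t_1-\dots-t_k}$. The eigenvalue is therefore $-k$. Summing (5.1) over the choice of the first variable gives

$$(m-k)\,\psi_{m,s}=\sum_{l=1}^m\Big(\psi_{m+1,s-1}(t_l,t_1,\dots,t_m)+\mathcal B_l\psi_{m-1,s}\Big).\tag{5.2}$$

At the origin this reads

$$(m-k)\,\psi_{m,s}(0)=m\,\psi_{m+1,s-1}(0)+\binom m2\partial_1^2\psi_{m-1,s}(0).\tag{5.3}$$

We have $\psi_{m,s}=0$ whenever $m+s<k+s_0$. For $s\le s_0$ this holds by minimality. For $s>s_0$ we have $m<k$, and it follows from (5.2) by induction. There are now three cases.

*Case 1: $k+s_0=n+r$.* Then $k\ge n$. On the line $m+s=n+r$, the last term of (5.3) vanishes. Descending from $m=k$ to $m=n$ gives $\psi_{n,r}(0)\ne0$.

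*Case 2: $s_0=r$.* Then $k\le n$, and the first term on the right of (5.2) vanishes for $s=r$. All Taylor coefficients of $\psi_{k,r}(-t)$ are positive. This property is preserved by $\mathcal B_l$, which commutes with $t\mapsto-t$ and satisfies

$$\partial_2\frac{t_1^{d}-t_2^{d}}{t_1-t_2}=\sum_{i+j=d-2}(j+1)\,t_1^it_2^j.$$

Induction from $m=k$ to $m=n$ gives $\psi_{n,r}(0)>0$.

*Case 3: $s_0<r$ and $k+s_0<n+r$.* Then $(k+1,s_0)$ and $(k,s_0+1)$ belong to $\Omega$. Equation (5.3) gives $\psi_{k+1,s_0}(0)=k(k+1)/2$. If $k\ge2$, equation (5.2) gives

$$\psi_{k-1,s_0+1}=-e^{-t_1-\dots-t_{k-1}}\sum_{l=1}^{k-1}e^{-t_l},\qquad \partial_1^2\psi_{k-1,s_0+1}(0)=-(k+2).$$

For every $k\ge1$, equation (5.3) at $(k,s_0+1)$ now says

$$0=\frac{k^2(k+1)}2-\frac{k(k-1)(k+2)}2=k.$$

So this case cannot occur. ∎

## 6. Proof of Theorem 3.3

### 6.1 Moments and duality

Let $a=1$ and $\tau_m=\sum_i\lambda_i^m$, so that $\tau_0=N$. For a partition $\mu$, put $\tau_\mu=\prod_i\tau_{\mu_i}$. For $m\ge0$ and a symmetric polynomial $F$, integration by parts gives

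$$\langle\tau_{m+1}F\rangle=\Big\langle\Big(\kappa\sum_{i+j=m-1}\tau_i\tau_j+(1-\kappa)m\,\tau_{m-1}\Big)F+\sum_l\lambda_l^m\,\partial_{\lambda_l}F\Big\rangle.\tag{6.1}$$

So every $\langle\tau_\mu\rangle$ is a polynomial in $N$. This defines, for indeterminate $N$,

$$A_\nu(x)=\langle P(x)^\nu\rangle=x^{\nu N}\Big\langle\exp\Big(-\nu\sum_{m\ge1}\frac{\tau_m}{mx^m}\Big)\Big\rangle,$$

and (2.2) remains valid.

Let $c^2=-\kappa$. The substitution $\tau_m\mapsto-c^m\tau_m/\kappa$ turns (6.1) into the same recursion with parameters $(1/\kappa,-\kappa N)$. This gives the known duality (see [WF, Theorem 2]) in the form

$$\begin{aligned}W_1(x;\kappa,N)&=-\frac1{\kappa c}\,W_1(x/c;\,1/\kappa,-\kappa N),\\ A_\nu(x;\kappa,N)&\propto A_{-\nu/\kappa}(x/c;\,1/\kappa,-\kappa N).\end{aligned}\tag{6.2}$$

### 6.2 The upper bound

Let $\kappa=p/q$, $A=A_p$ and $B=A_{-p}$. For $\nu=-p=-q\kappa$, the system (2.2) closes on $u_0,\dots,u_q$. So $B$ satisfies a linear equation of order at most $q+1$, and $\operatorname{ord}(B'/B)\le q$. By (6.2), $\operatorname{ord}(A'/A)\le p$. It suffices to show that $W_1$ lies in the differential field generated over $\mathbb C(N,x)$ by these two quotients.

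Take an integer $N\ge pq$. Let $J_\mu$ be the Jack polynomials in $\lambda_1,\dots,\lambda_N$ with parameter $1/\kappa$. We use three known facts.

1. The $J_\mu$ are triangular in the monomial basis for the dominance order [Mac, VI.10]. Hence the coefficients of $P(x)^p$ lie in the span of the $J_\mu$ with $\mu_1\le p$.
2. We have $\prod_{i,j}(1-\lambda_iy_j)^{-\kappa}=\sum_\mu c_\mu J_\mu(\lambda)J_\mu(y)$ for some constants $c_\mu$ [Mac, VI.10]. Take $y_1=\dots=y_q=1/z$. Then the coefficients of $P(z)^{-p}$ lie in the span of the $J_\mu$ with at most $q$ parts.
3. The generalized Hermite polynomials are orthogonal for (1.1). They have the form $H_\mu=J_\mu+\sum_{\mu'\subsetneq\mu}c_{\mu\mu'}J_{\mu'}$ [BF].

By fact 3, the spans in facts 1 and 2 are unchanged when $J_\mu$ is replaced by $H_\mu$. Only partitions lying in both families contribute to $\langle P(x)^pP(z)^{-p}\rangle$, and these have $|\mu|\le pq$. We may therefore project both factors orthogonally onto the symmetric polynomials of degree at most $pq$.

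Let $\Gamma$ be the Gram matrix $\langle\tau_\mu\tau_{\mu'}\rangle$ of the basis $\{\tau_\mu:|\mu|\le pq\}$. We obtain

$$\Big\langle\frac{P(x)^p}{P(z)^p}\Big\rangle=\sum_{|\mu|,|\mu'|\le pq}(\Gamma^{-1})_{\mu\mu'}\,\langle P(x)^p\tau_\mu\rangle\,\langle P(z)^{-p}\tau_{\mu'}\rangle.\tag{6.3}$$

After division by $(x/z)^{pN}$, each coefficient in (6.3) is rational in $N$. So the identity holds for indeterminate $N$.

Next, apply (6.1) to $F=P^\nu\tau_\mu$, using

$$\sum_l\lambda_l^m\,\partial_{\lambda_l}P^\nu=-x^m\partial_xP^\nu+\nu\sum_{i+j=m-1}x^i\tau_j\,P^\nu.$$

Induction on $|\mu|$ shows that $\langle P^\nu\tau_\mu\rangle\in\mathbb C[N,x,\partial_x]\,A_\nu$. So (6.3) is a finite sum of terms $c_{ij}(x,z)A^{(i)}(x)B^{(j)}(z)$, with $c_{ij}\in\mathbb C(N)[x,z]$.

At $z=x$ the left side of (6.3) equals 1, and its $x$-derivative equals $pW_1$. Dividing the second expression by the first cancels the factor $AB$. This expresses $W_1$ rationally through $A'/A$, $B'/B$ and their derivatives. Hence $\operatorname{ord}W_1\le p+q$.

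### 6.3 A Stokes matrix

Fix $\kappa>0$ and an integer $N\ge1$. Consider (2.2) with $\nu=0$, as a system for $u_0,\dots,u_N$. Here $u_0$ is constant, and $u_0,u_1$ determine the other components. We refer to a solution by its component $u_1$.

The leading matrix is $-x\operatorname{diag}(0,1,\dots,N)$, and the remaining part is constant with zero diagonal. So there is a basis of formal solutions

$$\hat\phi_k\in e^{-kx^2/2}x^{\sigma_k}\,\mathbb C((1/x)),\qquad 0\le k\le N.$$

We take $\hat\phi_0=W_1$, with $u_0=1$. The others have $u_0=0$.

We use the following results of summability theory [PS, Chapters 7 and 8]:

- The sums $\phi_k^\pm$ of the $\hat\phi_k$ are bases of actual solutions, asymptotic to $\hat\phi_k$ in the sectors $0<\pm\arg x<\pi/2$.
- They satisfy $\phi_k^+=\sum_{j\ge k}S_{jk}\phi_j^-$, with $S_{kk}=1$.
- The map $\hat\phi_k\mapsto\sum_jS_{jk}\hat\phi_j$ is a differential automorphism, over $\mathbb C(x)$, of the ring generated by the formal solutions (Ramis).

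**Lemma 6.1.** *For a suitable normalization of $\hat\phi_1,\dots,\hat\phi_N$, and for $1\le m\le N$,*

$$(\log S)_{m0}=-\frac{2\pi i}{m}\prod_{j=1}^{m-1}4\sin^2(\pi j\kappa).$$

*Proof. Step 1: real solutions.* Let $\rho_j(x)$ be the density of the $j$-th largest eigenvalue. Up to a constant, it is $e^{-x^2/2}$ times the integral of $|P(x)|^\nu$ over a chamber in $N-1$ variables, with $\nu=2\kappa$.

For $\operatorname{Re}\nu>2$, this integral satisfies the scalar equation of order $N$ obtained from (2.2) by elimination. The coefficients of that equation are polynomial in $x$ and $\nu$. After the shift $\lambda_i\mapsto\lambda_i+x$, the integral is entire in $x$ and holomorphic for $\operatorname{Re}\nu>0$. So the equation also holds at $\nu=2\kappa$.

The substitution $u_{k+1}=e^{-x^2/2}\tilde u_k$ turns our system with $u_0=0$ into (2.2) with parameters $N-1$ and $\nu=2\kappa$. Hence $\rho_1,\dots,\rho_N$ are entire solutions with $u_0=0$. They are linearly independent, because $\log\rho_j(x)\sim-jx^2/2$ as $x\to+\infty$.

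*Step 2: the sums.* For $\pm\operatorname{Im}x>0$, let $I_0^\pm=\langle\sum_i(x-\lambda_i)^{-1}\rangle$. These are solutions with $u_0=1$. For $k\ge1$ and $\pm\operatorname{Im}x\ge0$, put

$$I_k^\pm(x)=\frac1{\mathcal Z}\int|\Delta(t)\Delta(\lambda)|^{2\kappa}\prod_{l,i}(x+t_l-\lambda_i)^{2\kappa}\,e^{-\frac12\sum_l(x+t_l)^2-\frac12\sum_i\lambda_i^2}\,dt\,d\lambda.$$

The integral is over $0=t_1<t_2<\dots<t_k$ and $\lambda_1<\dots<\lambda_{N-k}$. Here $\Delta$ is the Vandermonde product, and $\mathcal Z$ is the integral of (1.1) over ordered configurations. Arguments are taken in $\pm[0,\pi]$.

Let $\omega=e^{2\pi i\kappa}$. For real $x$, each pair with $\lambda_i>x+t_l$ contributes a factor $\omega^{\pm1}$. Summing over the interleavings of the two sets of points gives Gaussian binomial coefficients. Together with the Plemelj formula, we get

$$I_k^\pm=\sum_{j=k}^N\omega^{\pm(j-k)}\binom{j-1}{k-1}_{\omega^{\pm1}}\rho_j\quad(k\ge1),\qquad I_0^+-I_0^-=-2\pi i\sum_{j=1}^N\rho_j.\tag{6.4}$$

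By the reflection principle, the first identity extends to the half-planes. So each $I_k^\pm$ is a nonzero solution.

On the rays $\pm\arg x=\pi/8$ and $\pm\arg x=3\pi/8$, we have $I_k^\pm=O(|x|^C|e^{-kx^2/2}|)$ for some constant $C$. The first ray excludes components $\phi^\pm_j$ with $j<k$, and the second excludes those with $j>k$. So $I_k^\pm$ is a multiple of $\phi_k^\pm$.

By (6.4), the matrix relating $I^+$ to $I^-$ is unitriangular, as is $S$. Hence the two multiples agree. We normalize so that $\phi_k^\pm=I_k^\pm$.

*Step 3: the logarithm.* By (6.4), the entries of $S$ and $\log S$ are Laurent polynomials in $\omega$. So we may compute with $\omega$ an indeterminate. Put $[j]=(1-\omega^j)/(1-\omega)$ and $\mathrm e_\omega(X)=\sum_mX^m/[m]!$. We use the classical identities [KC]

$$\mathrm e_{1/\omega}(X)^{-1}=\mathrm e_\omega(-X),\qquad \mathrm e_\omega(X)\,\mathrm e_\omega(Y)=\mathrm e_\omega(X+Y)\ \text{ if }YX=\omega XY,$$

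and the expansion $\log\mathrm e_\omega(X)=\sum_{m\ge1}\frac{(1-\omega)^m}{m(1-\omega^m)}X^m$, which follows from Euler's product formula.

On a basis $\mathbf e_1,\dots,\mathbf e_N$, with $\mathbf e_{N+1}=0$, define

$$E_+\mathbf e_j=\omega[j]\,\mathbf e_{j+1},\qquad E_-\mathbf e_j=\omega^{-j}[j]\,\mathbf e_{j+1}.$$

Then $E_+E_-=\omega E_-E_+$. The two triangular matrices in (6.4) are $\mathrm e_\omega(E_+)$ and $\mathrm e_{1/\omega}(E_-)$. Also $\sum_j\mathbf e_j=\mathrm e_\omega(E_+/\omega)\,\mathbf e_1$.

So the block of $S$ with $j,k\ge1$ is $\mathrm e_\omega(E_+-E_-)$. Below the diagonal, its column 0 is $-2\pi i\,\mathrm e_\omega(E_+/\omega-E_-)\,\mathbf e_1$. We have

$$(E_+-E_-)\mathbf e_j=\gamma_j\,\mathbf e_{j+1},\qquad (E_+/\omega-E_-)\mathbf e_j=\gamma_j\frac{[j]}{[j+1]}\,\mathbf e_{j+1},$$

where $\gamma_j=\omega^{-j}(\omega-1)[j][j+1]$.

Add a vector $\mathbf e_0$ and put $\gamma_0=-2\pi i$. The formulas above say that $S=\mathrm e_\omega(E)$, where $E\mathbf e_j=\gamma_j\mathbf e_{j+1}$. Therefore

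$$(\log S)_{m0}=\frac{(1-\omega)^m}{m(1-\omega^m)}\,\gamma_0\cdots\gamma_{m-1}=-\frac{2\pi i}m\prod_{j=1}^{m-1}(1-\omega^j)(1-\omega^{-j}).\qquad∎$$

### 6.4 The lower bound

Suppose $d=\operatorname{ord}W_1$ is finite. Choose a nonzero $R\in\mathbb C[N,x,X_0,\dots,X_d]$ that vanishes at $X_i=d^iW_1/dx^i$ and has least degree in $X_d$. Its linearization at $W_1$ is

$$L=\sum_{i=0}^dl_i\,\partial_x^i,\qquad l_i=\frac{\partial R}{\partial X_i}\Big|_{W_1}\in\mathbb C[N]((1/x)).$$

By minimality, $l_d\ne0$. Let $\delta=\max_i(i+\deg_xl_i)$, and define

$$\chi(N,\theta)=\sum_{i=0}^d\theta^i\,[x^{\delta-i}]\,l_i .$$

This is a nonzero polynomial, of degree at most $d$ in $\theta$. Suppose that, for a numerical value of $N$, the operator $L$ annihilates a nonzero element of $e^{\theta x^2/2}x^\sigma\mathbb C((1/x))$ with $\theta\ne0$. Comparing leading terms then gives $\chi(N,\theta)=0$.

Let $N$ be a positive integer. Since $S$ is a differential automorphism, $R$ vanishes on $\sum_j(S^n)_{j0}\hat\phi_j$ for every integer $n$. Since $S$ is unipotent, this is a polynomial identity in $n$. Its derivative at $n=0$ is

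$$\sum_{m=1}^N(\log S)_{m0}\,L\hat\phi_m=0.$$

The terms carry different exponentials, so each of them vanishes.

Let $\kappa=p/q$. By Lemma 6.1, $(\log S)_{m0}\ne0$ for $m\le\min(q,N)$. So for $1\le m\le q$ we have $\chi(N,-m)=0$ for all integers $N\ge m$, and hence identically in $N$.

Now take $N$ such that $-\kappa N$ is a positive integer. Apply the same argument to the dual ensemble in (6.2), whose parameter is $q/p$. Its exponentials are $e^{-m(x/c)^2/2}=e^{mx^2/(2\kappa)}$. We get $\chi(N,m/\kappa)=0$ identically in $N$, for $1\le m\le p$.

Thus $\chi$ has $p+q$ distinct roots in $\theta$, and $d\ge p+q$. If $\kappa$ is irrational, every negative integer is a root of $\chi$, which is impossible. This proves Theorem 3.3. ∎

## 7. Limitation of our strategy

Our results concern the existence and size of closed systems. We do not address the degrees of the polynomials in the conjectures of [WF, M].

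The lower bounds apply to equations in $x$ alone. They say nothing about schemes that also use derivatives in $T$ or $\beta$, or shifts of $N$. Theorem 3.3 covers only the one-point function.

Some condition on $T$ is needed in Theorems 3.1 and 3.2. For example, $w_{1,0}=-1/x$ when $T=-1$. We have not determined the orders at integer $T$.

## Appendix A. Illustration: the first equations

Put $\tilde y=x-2w_{1,0}$. Marchal's three recursions, summed over $g$, are

$$w_{1,0}'=w_{1,0}^2-xw_{1,0}+T,\qquad \tfrac12w_{2,0}'=-\tilde y\,w_{2,0}+\tfrac12w_{1,0}'',\qquad w_{1,2}'=-\tilde y\,w_{1,2}+w_{2,0}.$$

The next equation is

$$\tfrac13w_{3,0}'=-\tilde y\,w_{3,0}+2w_{2,0}^2+(\partial_1^2U_{2,0})(x,x).$$

Its last term is the obstacle described in [M, Section 6]. Differentiating (1.4) before restricting to the diagonal gives

$$(\partial_1^2U_{2,0})(x,x)=-\tilde y'\,w_{2,0}-\tfrac12\tilde y\,w_{2,0}'+\tfrac16w_{1,0}'''.$$

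Substitute $w_{1,0}=T/x+T(T+1)/x^3+\cdots$ and $w_{2,0}=T/x^4+8T(T+1)/x^6+\cdots$. The right side is $6T/x^6+\cdots$, so $w_{3,0}=6T/x^7+\cdots$. This agrees with the formula $W_3^{(0)}(x,x,x)=2T(3x^2+4T)(x^2-4T)^{-9/2}$ of [M].

For $\beta=2$, identity (6.3) reads

$$\Big\langle\frac{P(x)}{P(z)}\Big\rangle=A(x)B(z)+\frac1NA'(x)B'(z).$$

Hence $W_1=(NA'B+A''B')/(NAB+A'B')$. Here $A'/A$ and $B'/B$ each satisfy a Riccati equation, which accounts for the order $p+q=2$.
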